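\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{teor}{Theorem}[section]
\newtheorem{lem}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\e}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TAP}{\boldsymbol{\Phi}_{\mathrm{TAP}}}
\newcommand{\bb}{\frac{\beta^2}{2}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Self-consistent GREM approximations]{On self-consistent GREM approximations of TAP free energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

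\keywords{Mean Field Spin Glasses, TAP Free Energy, Boltzmann-Gibbs and Parisi Variational Principles, Random Energy Models}

\begin{abstract}
We compare the GREM approximation of TAP free energies with the free energy of the Sherrington-Kirkpatrick (SK) model, at any positive temperature and external field. On the tree prescribed by the Parisi measure, the approximation becomes exact as the number of levels grows if replica symmetry holds, and overshoots otherwise. We then count only those binary families of states which satisfy three self-consistency conditions. Maximized over frozen trees with $n$ levels of equal variance, the resulting free energy equals that of the SK model up to $O(1/n)$, and the near-maximizers recover the Parisi measure. The proofs use the Parisi formula and, for the lower bounds, Lopatto's recent theorems that the Parisi measure has connected support.
\end{abstract}

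\maketitle

\section{Introduction}

Derrida's Generalized Random Energy Models (GREMs) \cite{D} are Gaussian fields indexed by trees. They have by construction the hierarchical geometry which the Parisi theory \cite{MPV} attributes to the Sherrington-Kirkpatrick (SK) model \cite{SK}. Kistler, Schmidt and Sebastiani \cite{KSS} for one level, and Sebastiani and Schmidt \cite{SS} for several, combined this geometry with the Thouless-Anderson-Palmer (TAP) description \cite{TAP} of the SK model. We begin by recalling their construction.

Fix $\beta\in(0,\infty)$ and $h\ge0$, and let $J_{ij}=J_{ji}$, $i<j$, be independent standard Gaussians. The SK free energy is
\[
F:=\lim_{N\to\infty}\frac1N\,\E\log 2^{-N}\!\!\sum_{\sigma\in\{\pm1\}^N}\!\!\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i\Big).
\]
Write $\langle x,y\rangle:=N^{-1}\sum_ix_iy_i$. The TAP free energy of $m\in[-1,1]^N$ is
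\begin{equation}\label{tap}
\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}m_im_j+\sum_i\big(hm_i-I(m_i)\big)+\frac{\beta^2N}{4}\big(1-\langle m,m\rangle\big)^2,
\end{equation}
where $I$ is the Legendre transform of $\log\cosh$. Its critical points satisfy $m_i=\tanh(h+\beta h_i(m))$, with the \emph{local fields}
\[
h_i(m):=\frac1{\sqrt N}\sum_{j\ne i}J_{ij}m_j-\beta\big(1-\langle m,m\rangle\big)m_i .
\]
At a critical point the couplings can be eliminated, and \eqref{tap} equals $N\TAP[\nu]$. Here $\nu$ is the empirical measure of the local fields and
\begin{equation}\label{functional}
\begin{aligned}
\TAP[\nu]:={}&\frac{\beta^2}{4}\Big[1-\Big(\int\tanh^2(h+\beta x)\,\nu(dx)\Big)^2\Big]\\
&+\int\Big(\log\cosh(h+\beta x)-\frac\beta2\,x\tanh(h+\beta x)\Big)\nu(dx).
\end{aligned}
\end{equation}
The \emph{GREM approximation} keeps the functional \eqref{functional} and replaces the local fields with hierarchically correlated Gaussians. Building on work of Bolthausen and Kistler \cite{BK}, the papers \cite{KSS,SS} solve abstract models of this kind and find formulas with the same shape as Parisi's. The tree is an input of these models, and the resemblance is one of form. We ask about the value: \emph{does the GREM approximation compute $F$, and on which tree?}

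The obvious candidate is the tree whose branching numbers are prescribed by the Parisi measure. Whenever replica symmetry is broken, the approximation on this tree exceeds $F$ by an amount which does not vanish as the number $n$ of levels grows (Theorem \ref{t1}). The tree does contain states with the correct local fields, but the Boltzmann weights favour other states.

Our main result repairs the approximation without changing the functional. We impose three relations which the replacement forgets. They concern the overlaps, the internal energy and Plefka's stability condition, and none of them refers to the Parisi measure. Since overlaps involve several states, we count binary subtrees of states. We prove that the resulting free energy, \emph{maximized} over the frozen trees with $n$ levels of equal variance, is $F+O(1/n)$ (Theorem \ref{t2}). These trees are indexed by order parameters of the kind over which the Parisi formula takes a minimum. As $n\to\infty$, the maximization selects the Parisi measure, the Edwards-Anderson parameter and the law of the magnetizations (Theorem \ref{t3}). The tree thus becomes an output of the theory.

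\begin{rem}
We use the Parisi formula \cite{G,T} and do not give a new proof of it. The closest earlier result is Mourrat's representation of $F$ as a supremum over martingales \cite{M}; see also \cite{EMS} at zero temperature. Our upper bound adapts the duality behind it, which comes from the control representation of Auffinger and Chen \cite{AC2}. What has to be added is that our magnetizations may depend on the whole disorder, and that the states are selected among exponentially many.

Hierarchical cavity fields also give $F$ in the Aizenman-Sims-Starr scheme \cite{ASS}, there as an infimum of a difference of two free energies. Representations of $F$ as a TAP maximum in the true disorder $(J_{ij})$ are proved in \cite{CP,CPS}. For recent work on the true TAP states see \cite{Bou,Pei}. To our knowledge, the value of the GREM approximation has not been compared with $F$ before.
\end{rem}

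Section \ref{s2} contains the definitions and the three theorems. Each of the remaining sections proves one of them.

\section{Definitions and results}\label{s2}

Throughout, $C$ and $c$ are positive constants which depend only on $(\beta,h)$ and may change from line to line. As in \cite{SS}, events hold with \emph{overwhelming probability} (o.p.) if their complements have exponentially small probability in $N$. The rate may depend on all other parameters. We write $\cL(\cdot)$ for the law of a random variable and $\cW$ for the quadratic Wasserstein distance. The letter $W$ denotes a standard Brownian motion, and $\bE$ the expectation on Wiener space.

The Parisi formula \cite{G,T} states that
\begin{equation}\label{parisi}
F=\min_\zeta\Big\{u_\zeta(0,h)-\bb\int_0^1t\,\zeta(t)\,dt\Big\}.
\end{equation}
The minimum is over distribution functions of probability measures on $[0,1]$, and $u_\zeta$ solves
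\begin{equation}\label{pde}
\partial_tu+\bb\big(u_{xx}+\zeta(t)u_x^2\big)=0,\qquad u(1,x)=\log\cosh x .
\end{equation}
The minimizer $\zeta^*$ is unique \cite{AC2}. We write $u:=u_{\zeta^*}$, and $q_-\le q_+$ for the smallest and largest points in the support of the Parisi measure $d\zeta^*$. The associated diffusion is
\begin{equation}\label{diffusion}
\begin{gathered}
dY^*_t=\beta^2\zeta^*(t)M^*_t\,dt+\beta\,dW_t,\qquad Y^*_0=h,\\
M^*_t:=u_x(t,Y^*_t),\qquad \Gamma(t):=\bE(M^*_t)^2 .
\end{gathered}
\end{equation}
We use three known facts.
\begin{itemize}
\item[(F1)] All spatial derivatives of $u$ are bounded and Lipschitz on $[0,1]\times\R$, and It\^o's formula applies to $u$ and to these derivatives. Moreover $|u_x|\le1$, $0<u_{xx}\le1$ and $u(t,x)\ge\log\cosh x$. For $t\ge q_+$ one has $u(t,x)=\log\cosh x+\bb(1-t)$. See \cite{AC1,JT1}.
\item[(F2)] Every point $t$ of the support minimizes $t\mapsto\int_t^1(\Gamma(s)-s)\,ds$ on $[0,1]$, and satisfies $t<1$, $\Gamma(t)=t$ and $\Gamma'(t)\le1$. See \cite{AC1,JT2} and \cite[Theorem 2]{M}.
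\item[(F3)] The support is the whole interval $[q_-,q_+]$. This is proved in two recent preprints of Lopatto: \cite[Theorem 1.1]{L1} for $h=0$, $\beta>1$, and \cite[Theorem 1.1]{L2} for $h>0$. For $h=0$, $\beta\le1$ the support is $\{0\}$ \cite{ALR}.
\end{itemize}
Fact (F3) is needed only for the lower bounds, Theorem \ref{t1}(i) and Theorem \ref{t2}(ii).

\medskip
We now describe the trees. Let $\cT_n$ be the set of pairs $(q,\zeta)$ with $q\in[0,1)$ and $0\le\zeta_1\le\dots\le\zeta_n\le1$. Put $\Delta:=q/n$ and $q_k:=k\Delta$. We identify $\zeta$ with the distribution function equal to $\zeta_k$ on $[q_{k-1},q_k)$ and to $1$ on $[q,1]$. Set
\begin{equation}\label{branching}
s_k:=\bb\int_{q_{k-1}}^{q_k}t\,\zeta(t)^2\,dt,\qquad b_k:=2\lceil e^{Ns_k}\rceil .
\end{equation}
The \emph{states} are the $n$-tuples $\alpha=(\alpha_1,\dots,\alpha_n)$ with $\alpha_k\in\{1,\dots,b_k\}$, seen as the leaves of a tree. We write $\alpha\wedge\alpha'$ for the length of the longest common initial segment of two states.

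To interpret \eqref{branching}, consider Derrida's GREM with covariance $Nq^2_{\alpha\wedge\alpha'}/2$ on this tree. Its $k$-th level freezes at inverse temperature $\beta\zeta_k$. At inverse temperature $\beta$ all levels are therefore frozen, and the order parameter is $\zeta$. We call the elements of $\cT_n$ \emph{frozen trees}. The \emph{Parisi tree} with $n$ levels is given by $q=q_+$ and $\zeta_k=\zeta^*(q_k)$.

Let $X^{(k)}_{\alpha_1,\dots,\alpha_k,i}$, $i\le N$, be independent centered Gaussians of variance $\Delta$, taken independently for different $N$. The fields, magnetizations and TAP free energy of a state are
\[
X_{\alpha,i}:=\sum_{k=1}^nX^{(k)}_{\alpha_1,\dots,\alpha_k,i},\quad m_{\alpha,i}:=\tanh(h+\beta X_{\alpha,i}),\quad\Phi_\alpha:=\TAP\Big[\frac1N\sum_{i=1}^N\delta_{X_{\alpha,i}}\Big].
\]
The GREM approximation is
\[
f_N:=\frac1N\log\sum_\alpha\exp N\Phi_\alpha .
\]
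Up to bounded factors in the branching numbers, this is the model of \cite{SS} with $\gamma_k\Theta\log2=s_k$, where we also allow $s_k=0$.

\begin{teor}[Overshoot]\label{t1}
Consider the Parisi tree with $n\ge1$ levels.
\begin{itemize}
\item[(i)] If $q_-<q_+$, then $f_N\ge F+c$ with o.p., where $c>0$ does not depend on $n$.
\item[(ii)] If $q_-=q_+$, then $|f_N-F|\le C/\sqrt n$ with o.p.
\end{itemize}
\end{teor}

A \emph{family} is a subtree $T$ which contains the root and in which every vertex of level less than $n$ has exactly two children. We write $\alpha\in T$ for its $2^n$ leaves and set $\Phi(T):=2^{-n}\sum_{\alpha\in T}\Phi_\alpha$. Define also
\[
\cU_\alpha:=\frac12\langle X_\alpha,m_\alpha\rangle+\frac\beta2(1-q),\qquad
\psi_s(y):=\frac{\bE[\tanh^2(y+\beta W_s)\cosh(y+\beta W_s)]}{\bE\cosh(y+\beta W_s)} .
\]
Given $\e>0$, we call $T$ \emph{$\e$-consistent} if the following hold for all $\alpha,\alpha'\in T$.
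\begin{itemize}
\item[(O)] With $k=\alpha\wedge\alpha'$, one has $\langle m_\alpha,m_{\alpha'}\rangle\ge q_k-\e$. If $\zeta(q_k)>0$, then also $\langle m_\alpha,m_{\alpha'}\rangle\le q_k+\e$.
\item[(E)] $\big|\,\cU_\alpha-\beta\int_0^1t\,\zeta(t)\,dt\,\big|\le\e$.
\item[(P)] $\int_q^t\big(\frac1N\sum_i\psi_{s-q}(h+\beta X_{\alpha,i})-s\big)\,ds\le\e$ for all $t\in[q,1]$.
\end{itemize}

\begin{rem}
Condition (O) asks that the covariance of the fields be the overlap of the magnetizations, as it is for cavity fields. It includes $|\langle m_\alpha,m_\alpha\rangle-q|\le\e$. Where $\zeta=0$ the tree has only two branches, which merely resample part of the field, and only a stability inequality is required. In the replica symmetric case, this is the form in which the de Almeida-Thouless condition enters \cite{Bo}.

For (E), note that $\cU_\alpha$ is the $\beta$-derivative of \eqref{tap} per site, at self-overlap $q$, written in terms of the local fields. Also $\beta\int_0^1 t\zeta\,dt=\frac\beta2(1-\int t^2d\zeta)$. Thus (E) is the usual identity between the internal energy of the SK model and the second moment of its overlap.

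Condition (P) is the integrated form of Plefka's condition \cite{Pl} due to Chen, Panchenko and Subag \cite[Section 3.5]{CPS}.
\end{rem}

The \emph{self-consistent GREM approximation} is the free energy per state of the consistent families,
\begin{equation}\label{sc}
f^\e_N:=\frac1{2^nN}\log\sum_{T\ \e\text{-consistent}}\exp\Big(N\sum_{\alpha\in T}\Phi_\alpha\Big),
\end{equation}
with $\log0=-\infty$. Clearly $f_N^\e\le f_N$. By the zero-one law, $f^\e(q,\zeta):=\limsup_Nf^\e_N$ is non-random.

\begin{teor}[Boltzmann-Gibbs principle for the SK model]\label{t2}
Let $n\ge1$ and $\e_n:=(1+\beta)/n$.
\begin{itemize}
\item[(i)] For every $(q,\zeta)\in\cT_n$ and $\e>0$, one has $f_N^\e\le F+C(\e+1/n)$ with o.p.
\item[(ii)] For the Parisi tree and $\e\ge\e_n$, one has $\liminf_Nf^\e_N\ge F$ almost surely.
\end{itemize}
In particular,
\[
F\ \le\ \sup_{(q,\zeta)\in\cT_n}f^{\e_n}(q,\zeta)\ \le\ F+\frac Cn .
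\]
\end{teor}

Let $\rho_T$ be the empirical measure of the numbers $m_{\alpha,i}$, $\alpha\in T$, $i\le N$, and set
\[
d(T):=\|\zeta-\zeta^*\|_{L^1[0,1]}+|q-q_+|+\cW\big(\rho_T,\cL(M^*_{q_+})\big).
\]

\begin{teor}[The optimal tree]\label{t3}
For every $\delta>0$ there is $\eta=\eta(\delta,\beta,h)>0$ with the following property. Let $\e+1/n\le\eta$ and $(q,\zeta)\in\cT_n$. If the sum in \eqref{sc} is restricted to families with $d(T)\ge\delta$, the resulting free energy is at most $F-\eta$ with o.p.
\end{teor}

\begin{rem}
The law of $M^*_{q_+}=\tanh Y^*_{q_+}$ is the one which the Parisi theory assigns to the magnetizations of a pure state \cite{MPV}. For a rigorous statement about the true TAP states at $h=0$, see \cite[Corollary 6]{Pei}.
\end{rem}

\section{The overshoot: proof of Theorem \ref{t1}}\label{s3}

In this section $(q,\zeta)$ is the Parisi tree, so $q=q_+$. Write $Y^*_t=h+\beta X^*_t$, that is,
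\[
X^*_t=W_t+\int_0^t\theta^*_s\,ds,\qquad\theta^*_t:=\beta\zeta^*(t)M^*_t .
\]
It\^o's formula along $Y^*$ gives
\[
dM^*_t=\beta u_{xx}\,dW_t,\qquad du_{xx}=-\beta^2\zeta^*u_{xx}^2\,dt+\beta u_{xxx}\,dW_t,\qquad\Gamma'=\beta^2\,\bE u_{xx}^2 .
\]
On $[0,q_-]$ the process $u_{xx}(t,Y_t^*)$ is a martingale, so $\Gamma'\le\Gamma'(q_-)\le1$ there. By (F2) and (F3),
\begin{equation}\label{gamma}
\Gamma(t)\ge t\ \text{ on }[0,q_-],\qquad\Gamma(t)=t\ \text{ on }[q_-,q].
\end{equation}
In particular $\bE(\theta^*_t)^2=\beta^2\zeta^*(t)^2\,t$ on $[0,q]$. We first check that $X_q^*$ has the correct energy and free energy.

\begin{lem}\label{l-id}
One has $\frac12\bE[X^*_qM^*_q]+\frac\beta2(1-q)=\beta\int_0^1t\zeta^*dt$ and $\TAP[\cL(X^*_q)]=F$.
\end{lem}

\begin{proof}
By (F1), $\bE u_{xx}(q,Y^*_q)=1-\Gamma(q)=1-q$. By \eqref{gamma}, $\zeta^*\Gamma'=\zeta^*$ a.e.\ on $[0,q]$. Hence $\bE u_{xx}(t,Y^*_t)=1-q+\int_t^q\zeta^*ds$ for $t\le q$, and
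\[
\bE[X^*_qM^*_q]=\beta\int_0^q\big(\bE u_{xx}(t,Y^*_t)+\zeta^*\Gamma\big)dt=\beta q(1-q)+2\beta\int_0^qt\zeta^*dt .
\]
This is the first claim. It\^o's formula and \eqref{pde} also give
\[
\bE\log\cosh Y^*_q+\bb(1-q)=\bE u(q,Y^*_q)=u(0,h)+\bb\int_0^qt\zeta^*dt .
\]
Inserting both identities in \eqref{functional} yields $u(0,h)-\bb\int_0^1t\zeta^*dt=F$.
\end{proof}

We label the vertices of level $k$ of a family by words $v\in\{\pm1\}^k$, giving the letter $-1$ to the child with the smaller index. The Gaussian vector attached to the vertex $v$ is denoted by $x_v=(x_{v,i})_{i\le N}$.

Let $\nu$ be a probability measure on $\R^n$. Its \emph{branching version} $\hat\nu$ is a law on real variables indexed by the nonempty words of length at most $n$. Given the earlier levels, the variables of level $k$ are independent, and each has the law $\nu(dx_k\mid x_1,\dots,x_{k-1})$ evaluated at its ancestors. Every branch then has law $\nu$, and two branches are conditionally independent given their common part.

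\begin{lem}\label{l-sample}
Let $\theta$ be a bounded progressive process with $\bE\theta_t^2\le\beta^2\zeta^*(t)^2\,t$ on $[0,q]$. Let $\nu$ be the law of the increments $x_1,\dots,x_n$ of $W_t+\int_0^t\theta_s\,ds$ over the intervals $[q_{k-1},q_k]$. Using auxiliary randomness, one can select a family in the Parisi tree such that the total variation distance between the law of its variables $(x_{v,i})$ and $\hat\nu^{\otimes N}$ is exponentially small in $N$.
\end{lem}

\begin{proof}
Let $\mu$ be the centered Gaussian law of variance $\Delta$. Fix $k$ and set
\[
\mathcal Z:=\exp\Big(\int_{q_{k-1}}^{q_k}\theta\,dW+\frac12\int_{q_{k-1}}^{q_k}\theta^2dt\Big),\qquad d\mathbf P':=\mathcal Z^{-1}d\mathbf P .
\]
By Girsanov's theorem, under $\mathbf P'$ the vector $(x_1,\dots,x_{k-1})$ keeps its law, and $x_k$ is independent of it with law $\mu$. Under $\nu$, the conditional density of $x_k$ with respect to $\mu$ is therefore $\Lambda_k=\bE'[\mathcal Z\mid x_1,\dots,x_k]$. By Jensen's inequality,
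\begin{equation}\label{entropy}
\bE\log\Lambda_k\le\bE'[\mathcal Z\log\mathcal Z]=\frac12\bE\int_{q_{k-1}}^{q_k}\theta^2dt,\qquad\bE\Lambda_k\le\bE'\mathcal Z^2<\infty .
\end{equation}
If $q_k\le q_-$, then $\theta$ vanishes on $[q_{k-1},q_k)$ and $\Lambda_k=1$. If $q_k>q_-$, then (F3) gives $\zeta^*(t)<\zeta_k$ for all $t<q_k$. In that case we can fix $s'$ with $\bE\log\Lambda_k<s'<s_k$.

We select the vertices one at a time, level by level, by rejection sampling (cf.\ \cite{HJMR}). Split the children of a selected vertex of level $k-1$ into a first and a second half. Each half contains at least $e^{Ns_k}$ candidates, and we choose one from each. If $q_k\le q_-$, we take the first candidate, which has exactly the required law.

Otherwise, attach to each candidate the product $\ell$ over the $N$ sites of $\Lambda_k$, evaluated at its own variable and those of its ancestors. Accept it with probability $e^{-Ns'}\ell\,\mathbf 1\{\ell\le e^{Ns'}\}$, independently of the others. Select the first accepted candidate, or the first candidate if none is accepted.

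Given the earlier selections, the candidates are independent with law $\mu^{\otimes N}$, and the required law is $Q:=\ell\cdot\mu^{\otimes N}$. An accepted candidate has the law $Q(\,\cdot\mid\ell\le e^{Ns'})$. With $\pi:=Q(\ell>e^{Ns'})$, the probability that none is accepted is at most $\exp(-(1-\pi)e^{N(s_k-s')})$. The total variation error of this step is thus at most
\[
2\pi+\exp\big(-\tfrac12e^{N(s_k-s')}\big),
\]
the bound being trivial if $\pi>1/2$. When the ancestors have the required law, the mean of $\pi$ is the probability that a sum of $N$ independent copies of $\log\Lambda_k$ exceeds $Ns'$. It is exponentially small by \eqref{entropy} and Chernoff's bound. Adding the errors of the $2^{n+1}-2$ steps proves the lemma.
\end{proof}

By Cram\'er's theorem, in the selected family the average over sites of any function of at most linear growth is, with o.p., as close as we wish to its mean under $\hat\nu$.

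\begin{proof}[Proof of Theorem \ref{t1}]
(i) For a bounded random variable $H$, differentiation of \eqref{functional} gives
\[
\frac d{d\delta}\,\TAP\big[\cL(X^*_q+\delta H)\big]\Big|_{\delta=0}=\beta\,\bE[\phi(Y^*_q)H],
\]
where $\phi$ is the bounded function
\[
\phi(y):=\frac12\tanh y-\Big(\frac{y-h}2+\beta^2q\tanh y\Big)\sech^2y .
\]
Let $\Pi_t$ be the Brownian martingale with $\Pi_q=\phi(Y^*_q)$, and let $\|\cdot\|$ be the $L^2$ norm. The functions $\phi$ and $\tanh$ are linearly independent, and $Y^*_q$ has a positive density by Girsanov's theorem. Hence
\[
\bE[\Pi_tM^*_t]<\|\Pi_t\|\,\|M^*_t\|\qquad\text{and}\qquad\|\Pi_t\|>0
\]
at $t=q$. By continuity, both inequalities hold on some interval $[t_0,q]$ with $q_-<t_0<q$. Define
\[
\theta^\delta_t:=(1-\delta)\theta^*_t+\delta\,\frac{\|\theta^*_t\|}{\|\Pi_t\|}\,\Pi_t\quad\text{on }[t_0,q],\qquad\theta^\delta_t:=\theta^*_t\quad\text{on }[0,t_0).
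\]
For $\delta\in[0,1]$ this process is bounded and $\|\theta^\delta_t\|\le\|\theta^*_t\|$, so Lemma \ref{l-sample} applies to it. On $[t_0,q]$, $\theta^*_t$ is a positive multiple of $M^*_t$. Therefore
\[
\frac d{d\delta}\,\TAP\Big[\cL\Big(W_q+\int_0^q\theta^\delta_tdt\Big)\Big]\Big|_{\delta=0}=\beta\int_{t_0}^q\big(\|\theta^*_t\|\,\|\Pi_t\|-\bE[\theta^*_t\Pi_t]\big)dt>0 .
\]
By Lemma \ref{l-id}, for some small $\delta$ the functional takes a value $F+2c$ with $c>0$. Neither $\delta$ nor $c$ depends on $n$. Lemma \ref{l-sample} now provides, with o.p., a state with $\Phi_\alpha\ge F+c$.

(ii) Here $X^*_q=W_q$, so $\E\Phi_\alpha\to F$ by Lemma \ref{l-id}. Only $s_n$ can be nonzero, so there are at most $4^ne^{N\beta^2/(2n)}$ states. Each $\Phi_\alpha$ is a $CN^{-1/2}$-Lipschitz function of the Gaussian vector $X_\alpha$. Gaussian concentration and a union bound give $\max_\alpha|\Phi_\alpha-F|\le C/\sqrt n$ with o.p., and the claim follows.
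\end{proof}

\section{The Boltzmann-Gibbs principle: proof of Theorem \ref{t2}}\label{s4}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
Apply Lemma \ref{l-sample} to $\theta^*$. We check that the limiting averages satisfy the three conditions with a tolerance strictly smaller than $\e_n$.

The process $Y^*$ is Markov and $M^*$ is a martingale, so $\bE[\tanh Y^*_q\mid x_1,\dots,x_k]=M^*_{q_k}$. The overlap of two leaves with $\alpha\wedge\alpha'=k$ therefore tends to $\Gamma(q_k)$, which is at least $q_k$ by \eqref{gamma}. Equality holds for $k=n$. If $k<n$ and $\zeta(q_k)>0$, then $q_{k+1}\ge q_-$, and so $\Gamma(q_k)\le\Gamma(q_{k+1})=q_{k+1}\le q_k+1/n$. This gives (O).

Condition (E) follows from Lemma \ref{l-id} and $\|\zeta-\zeta^*\|_{L^1}\le1/n$.

For (P), note that by Girsanov's theorem $\psi_s(y)$ is the mean of $\tanh^2$ after time $s$ for the diffusion
\begin{equation}\label{free}
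dY_t=\beta^2\tanh Y_t\,dt+\beta\,dW_t
\end{equation}
started at $y$. The process $Y^*$ solves \eqref{free} on $[q,1]$. The integral in (P) thus tends to $\int_q^t(\Gamma(s)-s)ds$, which is nonpositive by (F2). The integral is $1$-Lipschitz in $t$, so it suffices to test finitely many $t$.

Finally, $\Phi(T)$ tends to $F$ by Lemma \ref{l-id}. For each $\delta>0$ we obtain $f^\e_N\ge F-\delta$ with o.p., and the Borel-Cantelli lemma concludes the proof.
\end{proof}

For the upper bound, let $(q,\zeta)\in\cT_n$ be arbitrary. We proceed in three steps. Lemma \ref{l-one} bounds what arbitrary magnetizations can achieve on one fixed family. Lemma \ref{l-all} bounds the gain from choosing the family. Lemma \ref{l-cons} shows that consistency cancels this gain.

Given a family $T$, let $\sE$ be the average over a uniform site $i\le N$ and a uniform leaf $a\in\{\pm1\}^n$ of $T$, with the disorder held fixed. Write $a|k$ for the first $k$ letters of $a$, and let $\cF_k:=\sigma(i,a|k)$. We regard $X=X_{a,i}$ and $m=m_{a,i}$ as random variables under $\sE$. An \emph{array} is any $[-1,1]$-valued function $p$ of $(a,i)$. Put
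\[
P_k:=\sE[p\mid\cF_k],\qquad r_p(t):=\sE P_k^2\quad\text{for }t\in[q_k,q_{k+1}),
\]
\[
\cD(p):=\cW\big(\cL(p),\cL(M^*_q)\big)^2+\int_0^q\zeta^*(r_p-\Gamma)^2dt .
\]
Let $V(z):=\sup_y\{zy-u(q,y)\}$, which is bounded on $[-1,1]$ by (F1). Define
\[
K_T(p):=\sE\big[p(h+\beta X)-V(p)\big]+\bb\int_0^q\zeta^*r_p\,dt+c_0\cD(p).
\]
The last term is only needed for Theorem \ref{t3}.

\begin{lem}\label{l-one}
There is $c_0=c_0(\beta,h)>0$ such that, for any non-random family $T$,
\[
\limsup_{N\to\infty}\ \E\sup_pK_T(p)\le u(0,h)+\frac Cn .
\]
\end{lem}

\begin{proof}
Fix a site, which we omit from the notation. Let $S_v$ be the average of $X$ over the leaves below $v$. For $|v|<n$ let $\xi_v:=(S_{v+}-S_{v-})/2$, so that $S_{v\pm}=S_v\pm\xi_v$.

Exchanging the two subtrees below $v$ preserves the law of the disorder. It changes the sign of $\xi_v$, and fixes $S_\emptyset$ and every other $\xi_{v'}$ with $|v'|\le|v|$. Hence $S_\emptyset$ and the $\xi_v$ are independent centered Gaussians. For $|v|=k$,
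\begin{equation}\label{variances}
\E S_v^2=t_k:=q_k+\Delta(1-2^{k-n}),\qquad\E\xi_v^2=t_{k+1}-t_k\le\Delta .
\end{equation}

\emph{Step 1: a discrete verification argument.} Let $w_k:=\int_{q_k}^{q_{k+1}}\zeta^*dt\le\Delta$. Given an array $p$, set
\[
d_k:=\beta^2\sum_{j<k}w_jP_j,\qquad y_k:=h+\beta S_{a|k}+d_k,\qquad e_k:=P_k-u_x(q_k,y_k).
\]
These variables are $\cF_k$-measurable. Since $u_{xx}\le1$, we have $zy-V(z)\le u(q,y)-\frac12(z-u_x(q,y))^2$ for all $z,y$. Using also $\sE[pP_k]=\sE P_k^2$, we get
\begin{align*}
K_T(p)-c_0\cD(p)&=\sE\Big[py_n-V(p)-\bb\sum_{k<n}w_kP_k^2\Big]\\
&\le\sE\Big[u(q,y_n)-\frac12e_n^2-\bb\sum_{k<n}w_kP_k^2\Big].
\end{align*}
Given $\cF_k$, the increment $y_{k+1}-y_k$ equals $\beta^2w_kP_k\pm\beta\xi_{a|k}$ with a fair sign. Taylor's formula, (F1) and \eqref{pde} yield
\begin{align*}
\sE\big[u(q_{k+1},y_{k+1})\mid\cF_k\big]-u(q_k,y_k)={}&\bb w_k\big(2P_ku_x-u_x^2\big)+\bb\big(\xi_{a|k}^2-\Delta\big)u_{xx}\\
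&+O\big(\Delta^2+\xi_{a|k}^4\big),
\end{align*}
with the derivatives evaluated at $(q_k,y_k)$. Note that $2P_ku_x-u_x^2=P_k^2-e_k^2$. Put
\[
\chi_v:=\xi_v^2-\E\xi_v^2\ge\xi_v^2-\Delta,\qquad\mathcal E(p):=\frac12\,\sE\Big[e_n^2+\beta^2\sum_{k<n}w_ke_k^2\Big].
\]
Summing over $k$, we obtain
\begin{equation}\label{verif}
\begin{aligned}
K_T(p)\le{}&\sE\,u(0,h+\beta S_\emptyset)+C\sum_{k<n}\big(\Delta^2+\sE\,\xi_{a|k}^4\big)\\
&+\bb\,\sE\sum_{k<n}\chi_{a|k}\,u_{xx}(q_k,y_k)+c_0\cD(p)-\mathcal E(p).
\end{aligned}
\end{equation}
The first line on the right does not depend on $p$. By \eqref{variances}, its expectation is at most $u(0,h)+C/n$.

\emph{Step 2: the sum involving $\chi$.} This sum need not be centered, because $p$ may depend on the whole disorder. For $|v|=j<n$ and $d\in\R$, let
\[
B_v(d):=\sum_{k=j}^{n-1}2^{j-k}\sum_{v'}\chi_{v'}\,u_{xx}(q_k,h+\beta S_{v'}+d),
\]
where $v'$ runs over the words of length $k$ which begin with $v$. Thus $B_{a|j}(d)$ is the conditional mean, given $\cF_j$, of $\sum_{k=j}^{n-1}\chi_{a|k}u_{xx}(q_k,h+\beta S_{a|k}+d)$. Telescoping along $d_0=0,d_1,d_2,\dots$ gives
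\begin{align*}
\sE\sum_{k<n}\chi_{a|k}\,u_{xx}(q_k,y_k)&=\sE B_\emptyset(0)+\sum_{j=1}^{n-1}\sE\big[B_{a|j}(d_j)-B_{a|j}(d_{j-1})\big]\\
&\le\sE B_\emptyset(0)+\beta^2\Delta\sum_{j=1}^{n-1}\sE\sup_{|d|\le\beta^2}|B'_{a|j}(d)| .
\end{align*}
The last expression does not depend on $p$.

The variable $S_{v'}$ involves only $S_\emptyset$ and the $\xi$'s of the strict ancestors of $v'$. For fixed $d$, the summands of $B_v(d)$ are therefore centered and orthogonal under $\E$. The same holds for $B_v'(d)$ and $B_v''(d)$. It follows that $\E B_\emptyset(0)=0$ and
\[
\E B_v'(d)^2+\E B_v''(d)^2\le C\Delta^2\sum_{k\ge j}2^{j-k}\le C\Delta^2 .
\]
The supremum of $|B'_v|$ on $[-\beta^2,\beta^2]$ is at most $|B'_v(0)|+\int_{-\beta^2}^{\beta^2}|B_v''|$, so its expectation is at most $C\Delta$. The sum involving $\chi$ thus contributes at most $Cn\Delta^2\le C/n$ to $\E\sup_pK_T(p)$.

\emph{Step 3: the term $\cD$.} Define, without reference to $p$,
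\[
\hat y_k:=h+\beta S_{a|k}+\beta^2\sum_{j<k}w_j\hat P_j,\qquad\hat P_k:=u_x(q_k,\hat y_k).
\]
As $u_x$ is $1$-Lipschitz in space, the discrete Gronwall inequality gives $|P_k-\hat P_k|\le|e_k|+C\sum_{j<n}w_j|e_j|$. Since $\sum_j w_j\le1$, this implies
\[
\sE(p-\hat P_n)^2+\sum_{k<n}w_k\,\sE(P_k-\hat P_k)^2\le C\mathcal E(p).
\]
Hence $\cD(p)\le C_1\mathcal E(p)+2\hat\cD$, with $C_1=C_1(\beta,h)$ and
\[
\hat\cD:=\cW\big(\cL(\hat P_n),\cL(M^*_q)\big)^2+\sum_{k<n}\int_{q_k}^{q_{k+1}}\big(\sE\hat P_k^2-\Gamma(t)\big)^2dt .
\]
For fixed $(a,i)$, the sequence $(S_{a|k})_k$ has the law of $(W_{t_k})_k$, and $|t_k-q_k|\le\Delta$. Under this coupling $\hat y$ is an Euler scheme for \eqref{diffusion}. Over an interval of length $\Delta$, both $W$ and $M^*$ vary by at most $C\sqrt\Delta$ in $L^2$. Gronwall's inequality then gives $\bE(\hat P_k-M^*_{q_k})^2\le C\Delta$ for all $k$. The sites are independent, so the law of large numbers yields $\limsup_N\E\hat\cD\le C/n$.

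With $c_0:=1/C_1$, the last two terms in \eqref{verif} add up to at most $2c_0\hat\cD$. This completes the proof.
\end{proof}

Now set
\[
A(T):=\sup_p\Big\{K_T(p)-\bb\int_0^q\zeta\,r_p\,dt\Big\},\qquad A^*:=u(0,h)+\bb\int_0^qt\,\zeta\,dt .
\]
The proof of the next lemma uses that an average over many branches concentrates well enough to survive a union bound. We learned this idea, and the use of trees of replicas with prescribed overlaps, from Huang and Sellke \cite{HS1,HS2}; see also \cite{CPS}. Here the union bound has a cost of order one, which must be computed sharply.

\begin{lem}\label{l-all}
With o.p.,
\[
\frac1{2^nN}\log\sum_T\exp\big(2^nNA(T)\big)\le A^*+\frac Cn,
\]
where the sum runs over all families.
\end{lem}

\begin{proof}
For $\bar r\in\{1/n,2/n,\dots,1\}^n$, let $\Xi^{\bar r}(T)$ be the supremum of $K_T(p)$ over the arrays with $\sE P_k^2\le\bar r_k$ for $k=1,\dots,n$. Every array satisfies these constraints for some $\bar r$ with $\bar r_k\le\sE P_k^2+1/n$. The sequence $\sE P_k^2$ is nondecreasing and lies in $[0,1]$, so for this $\bar r$ we have $\Delta\sum_k\zeta_k\bar r_k\le\int_0^q\zeta r_p\,dt+2/n$. Hence
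\begin{equation}\label{net}
A(T)\le\max_{\bar r}\Big\{\Xi^{\bar r}(T)-\bb\Delta\sum_{k=1}^n\zeta_k\bar r_k\Big\}+\frac{\beta^2}n .
\end{equation}

Fix $\bar r$ and write $\Xi=\Xi^{\bar r}$. Let $\cG_k$ be generated by the disorder of the first $k$ levels, and let $T_k$ be the truncation of $T$ at level $k$. Then $\Xi_k(T_k):=\E[\Xi(T)\mid\cG_k]$ depends on $T$ only through $T_k$.

For $|v|=k$, the coefficient of $x_{v,i}$ in $K_T(p)$ is $\beta2^{-k}N^{-1}P_k(v,i)$. As a function of the standardized variables of level $k$, $\Xi(T)$ is therefore Lipschitz with squared constant at most $\sigma_k^2:=\beta^2\Delta\bar r_k/(2^kN)$. Gaussian concentration gives
\begin{equation}\label{conc}
\E\big[e^{\lambda\Xi_k(T_k)}\mid\cG_{k-1}\big]\le\exp\big(\lambda\,\Xi_{k-1}(T_{k-1})+\lambda^2\sigma_k^2/2\big).
\end{equation}
Define
\[
\lambda_k:=2^kN\max(\zeta_k,1/n)\quad(k\le n),\qquad\lambda_{n+1}:=2^nN,
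\]
\[
z_k:=\frac{2^k\log b_k}{\lambda_k}+\frac{\lambda_k\sigma_k^2}2,\qquad\Sigma_k(T_k):=\frac1{\lambda_{n+1}}\log\sum_{T\supset T_k}e^{\lambda_{n+1}\Xi(T)} .
\]
Note that $\lambda_1\le\dots\le\lambda_{n+1}$. We claim that for $0\le k\le n$ and $0<\lambda\le\lambda_{k+1}$,
\begin{equation}\label{induction}
\E\big[e^{\lambda\Sigma_k(T_k)}\mid\cG_k\big]\le\exp\lambda\Big(\Xi_k(T_k)+\sum_{j>k}z_j\Big).
\end{equation}
For $k=n$ this is an equality. Assume it for some $k\ge1$. Since $\lambda_k\le\lambda_{n+1}$,
\[
e^{\lambda_k\Sigma_{k-1}(T_{k-1})}\le\sum_{T_k\supset T_{k-1}}e^{\lambda_k\Sigma_k(T_k)},
\]
and the sum has at most $b_k^{2^k}$ terms. Applying \eqref{induction} and then \eqref{conc} to each term proves the claim for $k-1$ and $\lambda=\lambda_k$. Smaller values of $\lambda$ follow by Jensen's inequality.

Take $k=0$ and $\lambda=\lambda_1\ge2N/n$. By Markov's inequality, $\Sigma_0\le\E\Xi+\sum_kz_k+1/n$ with o.p. Lemma \ref{l-one} gives $\E\Xi\le u(0,h)+C/n$ for large $N$. From \eqref{branching} and $\log b_k\le Ns_k+\log4$,
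\[
\sum_{k=1}^nz_k\le\bb\int_0^qt\,\zeta\,dt+\bb\Delta\sum_{k=1}^n\zeta_k\bar r_k+\frac{\beta^2}{2n}+\frac{n^2\log4}N .
\]
There are only $n^n$ vectors $\bar r$, so the lemma follows from \eqref{net}.
\end{proof}

The last step is deterministic. Fix the disorder and a family $T$. We enlarge $\sE$ by an independent Brownian motion $(W_t)_{t\in[q,1]}$ with $W_q=0$. Let $Y$ solve \eqref{free} on $[q,1]$ with $Y_q=h+\beta X$. Denote by $\sE_t$ the conditional expectation given $\cF_k$ if $t\in[q_k,q_{k+1})$, and given $(a,i,(W_s)_{s\le t})$ if $t\ge q$. Set
\[
M_t:=\sE_t\tanh Y_1,\qquad r(t):=\sE M_t^2,\qquad g:=\zeta-\zeta^*,\qquad Z:=\int_0^1g(t)M_t\,dt .
\]
The process $\tanh Y_t$ is a martingale. So $M_t=\tanh Y_t$ on $[q,1]$, and $r=r_m$ on $[0,q)$. Finally, let $\kappa:=\e+1/n$ and
\[
R_1:=\int_0^q|g(t)|\,|r(t)-t|\,dt,\qquad R_2:=\sE\big[(1-M_1^2)Z^2\big],\qquad R_3:=\cD(m).
\]

\begin{lem}\label{l-cons}
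If $T$ is $\e$-consistent, then
\[
\Phi(T)\le F+A(T)-A^*-c\,(R_1+R_2+R_3)+C\kappa .
\]
\end{lem}

\begin{proof}
\emph{Step 1: an inequality for trial magnetizations.} Let $\tilde m$ be any $[-1,1]$-valued variable on the enlarged space. Put $\tilde M_t:=\sE_t\tilde m$, $\tilde r(t):=\sE\tilde M_t^2$ and $p:=\tilde M_q$. For $y\in\R$, let $Y'_t:=y+\beta W_t+\beta^2\int_q^t\zeta^*\tilde M_s\,ds$. It\^o's formula and \eqref{pde} give, as in \cite{AC2,M},
\[
u(q,y)\ge\sE_q\Big[\log\cosh Y_1'-\bb\int_q^1\zeta^*\tilde M_t^2dt\Big].
\]
Insert $\log\cosh Y'_1\ge\tilde mY'_1-I(\tilde m)$, subtract $py$, and take the infimum over $y$. This gives
\begin{equation}\label{dual}
-V(p)\ge\sE_q\Big[\beta\tilde mW_1-I(\tilde m)+\bb\int_q^1\zeta^*\tilde M_t^2dt\Big].
\end{equation}

The quantity $\log\cosh Y_1-\tilde mY_1+I(\tilde m)$ is the relative entropy of the law on $\{\pm1\}$ with mean $\tilde m$ with respect to the one with mean $M_1$. It is at most their chi-square divergence, whose mean is
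\[
\omega:=\sE\,\frac{(\tilde m-M_1)^2}{1-M_1^2}.
\]
Using \eqref{free}, then \eqref{dual} and $2\tilde M_tM_t\le\tilde M_t^2+M_t^2$, we get
\begin{align*}
\sE\log\cosh Y_1&\le\sE\Big[pY_q+\beta\tilde mW_1-I(\tilde m)+\beta^2\int_q^1\tilde M_tM_t\,dt\Big]+\omega\\
&\le\sE\big[pY_q-V(p)\big]+\bb\int_q^1\big(g\tilde r+r\big)dt+\omega,
\end{align*}
because $g=1-\zeta^*$ on $[q,1]$. By It\^o's formula, the left side equals $\sE\log\cosh Y_q+\bb\int_q^1(1+r)\,dt$. Since $p$ is an array and $r_p=\tilde r$ on $[0,q)$, the definition of $A(T)$ yields
\begin{equation}\label{logcosh}
\sE\log\cosh Y_q+\bb(1-q)\le A(T)+\bb\int_0^1g\tilde r\,dt+\omega-c_0\cD(p).
\end{equation}

By \eqref{functional},
\[
\Phi_\alpha=\frac{\beta^2}4\big(1-\langle m_\alpha,m_\alpha\rangle^2\big)+\frac1N\sum_i\log\cosh(h+\beta X_{\alpha,i})+\bb(1-q)-\beta\,\cU_\alpha .
\]
By (O) with $\alpha=\alpha'$, the first term is within $C\e$ of $\frac{\beta^2}4(1-q^2)=\bb\int_q^1t\zeta\,dt$. By (E), $\beta\,\cU_\alpha$ is within $\beta\e$ of $\beta^2\int_0^1t\zeta\,dt$. Average over $\alpha\in T$, and use \eqref{logcosh} and $u(0,h)=F+\bb\int_0^1t\zeta^*dt$. We obtain
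\begin{equation}\label{master}
\Phi(T)\le F+A(T)-A^*+\bb\int_0^1g(t)\big(\tilde r(t)-t\big)dt+\omega-c_0\cD(p)+C\e .
\end{equation}

\emph{Step 2: the overlap profile.} For $t\in[q_k,q_{k+1})$, the number $r(t)$ is the average of $\langle m_\alpha,m_{\alpha'}\rangle$ over the ordered pairs of leaves of $T$ with $\alpha\wedge\alpha'\ge k$. Over these pairs, $\alpha\wedge\alpha'-k$ has mean at most $1$. By (O) and the monotonicity of $\zeta$, for $t<q$,
\begin{equation}\label{profile}
r(t)-t\ge-\kappa,\qquad\text{and}\qquad|r(t)-t|\le\kappa\ \text{ if }\zeta(t)>0 .
\end{equation}
Where $\zeta=0$ we have $g\le0$. In all cases $g\cdot(r-t)\le-|g|\,|r-t|+2\kappa$ on $[0,q)$. On $[q,1]$, Fubini's theorem and (P) give
\[
\int_q^1g(t)\big(r(t)-t\big)dt=\int_{(q,1]}\Big(\int_q^\tau\big(r(t)-t\big)dt\Big)d\zeta^*(\tau)\le\e .
\]
Therefore
\begin{equation}\label{sign}
\int_0^1g(t)\big(r(t)-t\big)dt\le-R_1+3\kappa .
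\end{equation}

\emph{Step 3: the choice of $\tilde m$.} Take
\[
\tilde m:=M_1-\gamma(1-M_1^2)Z,\qquad\gamma:=\frac{\beta^2}{2(2+\beta^2)} .
\]
Since $\gamma\le1/2$ and $|Z|\le1$, we have $|\tilde m|\le1$. Moreover $\omega=\gamma^2R_2$ and $\sE(\tilde m-M_1)^2\le\gamma^2R_2$. Expanding the square in $\tilde r$ and using $|g|\le1$,
\[
\int_0^1g\,(\tilde r-r)\,dt\le2\,\sE\big[Z(\tilde m-M_1)\big]+\sE(\tilde m-M_1)^2\le(\gamma^2-2\gamma)R_2 .
\]
By the choice of $\gamma$,
\begin{equation}\label{gain}
\bb\int_0^1g\,(\tilde r-r)\,dt+\omega\le-\frac34\beta^2\gamma R_2 .
\end{equation}
Finally $\sE(p-m)^2\le R_2$, which implies $R_3\le2\cD(p)+10R_2$. Together with \eqref{master}, \eqref{sign} and \eqref{gain}, this proves the lemma.
\end{proof}

Theorem \ref{t2}(i) follows by inserting Lemma \ref{l-cons} in \eqref{sc}, dropping the nonnegative terms $R_j$, and applying Lemma \ref{l-all}. \qed

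\section{The optimal tree: proof of Theorem \ref{t3}}\label{s5}

There are at most $4^ne^{N\beta^2/4}$ states, and $\E\exp(X_{\alpha,i}^2/4)\le\sqrt2$. A union bound shows that, with o.p.,
\begin{equation}\label{moment}
\max_\alpha\,\langle X_\alpha,X_\alpha\rangle\le\beta^2+4 .
\end{equation}
Consider any sequence of volumes, trees, tolerances $\e$, disorders satisfying \eqref{moment}, and $\e$-consistent families. We claim that
\begin{equation}\label{claim}
\kappa+R_1+R_2+R_3\to0\qquad\text{implies}\qquad d(T)\to0 .
\end{equation}

The theorem follows from this claim. Indeed, it provides $\eta'=\eta'(\delta,\beta,h)>0$ such that, under \eqref{moment}, every consistent family with $d(T)\ge\delta$ has $\kappa+R_1+R_2+R_3\ge\eta'$. By Lemmas \ref{l-all} and \ref{l-cons}, these families have free energy at most $F-c\eta'+C\kappa$ with o.p. It then suffices to take $\eta:=c\eta'/(C+1)$.

We prove \eqref{claim} for the three terms of $d(T)$ in turn.

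\emph{The order parameter.} By \eqref{moment}, $\sE Y_t^2\le C$ on $[q,1]$. For every $L>0$ we thus have $\sE Z^2\le R_2\cosh^2L+C/L^2$, and so $\sE Z^2\to0$. Let $G(t):=\int_t^1g\,ds$. Integration by parts on $[q,1]$ gives the orthogonal decomposition
\[
Z=Z_0+\beta\int_q^1G(t)\sech^2(Y_t)\,dW_t,\qquad Z_0:=\int_0^qg(t)M_t\,dt+G(q)M_q .
\]
Since $\sE[M_sM_t]=r(\min(s,t))$,
\[
\sE Z_0^2=2\int_0^qg(t)G(t)r(t)\,dt+G(q)^2r(q).
\]
If $r(t)$ is replaced by $t$, the right side becomes $\int_0^qG^2dt$. The replacement costs at most $2R_1+\e$, because $|G|\le1$ and $|r(q)-q|\le\e$. Moreover $\sE\sech^4Y_t\ge\exp(-4\,\sE|Y_t|)\ge c$ by Jensen's inequality. Hence
\[
c\int_0^1G^2dt\le\sE Z^2+2R_1+\e\longrightarrow0 .
\]
By Helly's theorem, every subsequence of the functions $\zeta$ has a further subsequence which converges in $L^1$. The limit has the same integral as $\zeta^*$ over each interval $[t,1]$, so it equals $\zeta^*$. Thus $\|\zeta-\zeta^*\|_{L^1}\to0$.

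\emph{The self-overlap.} We have $\int_q^1(1-\zeta^*)dt\le\|\zeta-\zeta^*\|_{L^1}\to0$, and $\zeta^*<1$ on $[0,q_+)$. Hence $\liminf q\ge q_+$.

Suppose that $q\to q'>q_+$ along a subsequence. On $[q_+,q)$ we have $\zeta^*=1$. At each such $t$, either $|g(t)|=1$, or $\zeta(t)>0$ and \eqref{profile} gives $|r(t)-t|\le\kappa$. Therefore
\[
\int_{q_+}^q|\Gamma(t)-t|\,dt\le\int_{q_+}^q|\Gamma-r|\,dt+\int_{q_+}^q|r-t|\,dt\le\sqrt{R_3}+R_1+\kappa\longrightarrow0 .
\]
It follows that $\Gamma(t)=t$ on $[q_+,q']$. On the other hand, for $0<s\le1-q_+$,
\[
1-\Gamma(q_++s)=1-\bE\psi_s(Y^*_{q_+})=e^{-\beta^2s/2}\,\bE\big[\sech(Y^*_{q_+})\sech(Y^*_{q_+}+\beta W'_s)\big],
\]
where $W'$ is an independent Brownian motion. The right side is real analytic in $s>0$. Indeed, the heat semigroup applied to a bounded function extends holomorphically to $\operatorname{Re}s>0$, with local bounds which are uniform in space. Hence $\Gamma(t)=t$ on all of $[q_+,1]$. This contradicts $\Gamma(1)=\bE\tanh^2Y_1^*<1$, so $q\to q_+$.

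\emph{The magnetizations.} Since $\rho_T=\cL(m)$ and $M^*$ is continuous in $L^2$,
\[
\cW\big(\rho_T,\cL(M^*_{q_+})\big)\le\sqrt{R_3}+\cW\big(\cL(M^*_q),\cL(M^*_{q_+})\big)\longrightarrow0 .
\]
This proves \eqref{claim}, and with it Theorem \ref{t3}. \qed

\end{document}
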